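# Limits of Binary Embedding of Categorical Data: Tight Bounds for *k*-Modes and Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cabin sketch of Verma, Pratap and Bera turns sparse categorical vectors into short binary vectors, and was proposed as a substitute for the data in any task based on Hamming distance. We determine how good such a substitute can be, in the worst case, for $k$-modes clustering and for Steiner trees (maximum parsimony). On some datasets every binary embedding, of any dimension and even if chosen after seeing the data, distorts cluster costs by at least $4/3$. It also distorts Steiner lengths by at least $3/2-o(1)$ as the number of categories grows. Both constants are tight. For $N$ vectors with at most $s$ non-missing attributes each, independent copies of Cabin with $2^{O(1/\epsilon)}s\log N$ bits in total attain them up to $\epsilon$, with high probability. The main step is a sharp inequality for binary trees: a uniformly random two-state recoding of a character retains, in expectation, at least one third of its parsimony score.

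## 1 Introduction

Categorical data is often stored as vectors over $\Sigma=\{0,1,\dots,c\}$, with $0$ marking a missing attribute. Two vectors are compared by their Hamming distance $HD$, and the *density* of a vector is its number of non-zero entries. Verma, Pratap and Bera [1] compress such vectors into binary sketches with an algorithm called Cabin. They choose binary output partly so that existing algorithms can run directly on the sketches. They test this with $k$-modes clustering, and recommend the sketches for tasks that rely on Hamming distances in general.

Their analysis concerns two points at a time. Many tasks, however, place *new* points among the data. The $k$-modes objective [3] places a centre in each cluster. A Steiner tree places a point at each internal node of a hierarchy, which is the maximum parsimony criterion of phylogenetics. The candidates for these new points are different in $\Sigma^n$ and in $\{0,1\}^d$, so accurate distances need not give accurate costs.

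**Problem statement:** Find the smallest factor within which a binary embedding of categorical data can preserve (i) all cluster costs, and (ii) all Steiner lengths, allowing a common rescaling.

**Our results:** The answers are $4/3$ and $3/2$ when the number of categories is unrestricted. For one-hot encoding, both factors are $2$.

- **A barrier in every dimension:** Three symbols force distortion $4/3$ for cluster costs, and $c+1$ symbols force $3/2-O(\log c/c)$ for Steiner lengths (Theorem 3). These bounds cover all binary embeddings, including the learned hash functions and the single-step designs suggested in [1].

- **The barrier affects solutions:** There are datasets on which every sufficiently accurate distance-preserving binary embedding favours the wrong solution. An optimal clustering or tree of the sketches is then worse than the true optimum by a factor arbitrarily close to $4/3$ or $3/2$ (Theorem 4).

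- **Cabin meets the barrier:** For fixed $\epsilon$, concatenating $O(\log N)$ independent sketches of $O(s)$ bits each attains both constants up to $\epsilon$, with high probability. The guarantee covers all clusters and all binary trees at once (Theorem 2).

The bounds for clusters have short proofs. Most of the work goes into the following statement, which shows that $3/2$ is the right constant for trees.

**Informal version of Theorem 1:** *Label the leaves of a binary tree with categories, and replace each category by an independent random bit. In expectation, the number of changes needed to explain the bits is at least one third of the number needed to explain the categories.*

**Organisation of the paper:** Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 analyses Cabin on clusters and trees. Section 5 gives the lower bounds and the hard datasets. Section 6 lists open questions.

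## 2 Related work

Cabin follows a random two-colouring of the categories with BinSketch [2]. Two-colourings of an alphabet were used earlier by Karloff [4] to count mismatches. Lower bounds for binary embeddings, such as those of Yi, Caramanis and Price [5], usually limit the number of bits needed for pairwise distances. Our obstruction persists with unlimited bits. This contrasts with Euclidean data, where random projections preserve $k$-means and $k$-medians costs within $1+\epsilon$ [6].

Distances alone give factor-$2$ approximations for both tasks, by choosing centres among the data [7] or by using a minimum spanning tree. On a fixed tree, the cost of one attribute is the value of a multiway cut, and its cost after one-hot encoding is the sum of the isolating cuts. The analysis of Dahlhaus et al. [8] therefore gives distortion $2$ for one-hot encoding. Combined with the Lovász–Cherkassky multiflow theorem [9], it gives Theorem 1 with $1/4$ in place of $1/3$. We know of no better published constant for arbitrary labellings.

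The closest result is due to Steel [10]; see also [11]. If the $m$ leaves of a binary tree receive *independent* fair bits, the expected parsimony score is $m/3+O(1)$. This is the case of Theorem 1 in which no category is repeated, and it motivates our Lemma 7. Repeated categories correlate distant parts of the tree, and handling these correlations is our main contribution.

Fischer and Kelk [12] compare two-state and multistate characters as a way of measuring distances between trees. Bryant and Tupper [13] study the distortion of set functions, including Steiner length, under embeddings into $\ell_1$, with a different cost in the target space. Our Lemma 6 adapts the tree decomposition used for restricted Steiner trees, as in Borchers and Du [14].

## 3 Background

### 3.1 Revisiting Cabin [1]

Let $\psi(0)=0$ and let $\psi(1),\dots,\psi(c)$ be independent fair bits. Let $\pi:\{1,\dots,n\}\to\{1,\dots,d\}$ be an independent, uniformly random map. The sketch of $u\in\Sigma^n$ is
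$$\mathrm{Cabin}(u)_j=\bigvee_{i:\ \pi(i)=j}\psi(u_i),\qquad j=1,\dots,d.$$

We do not use the concentration bounds of [1], which need a separate $\psi$ for each attribute. With a shared $\psi$, a vector with $s$ ones has the same sketch as the zero vector with probability $1/2$. For a single sketch we only take expectations, so our results hold for both versions.

### 3.2 Costs and distortion

Let $U=(u^1,\dots,u^m)$ be a list of points of a Hamming space, possibly with repetitions. Let $T$ be a tree with leaves $1,\dots,m$. Put leaf $j$ at $u^j$, and let $\ell_T(U)$ be the least total edge length over all placements of the internal nodes in the same space. This cost is a sum over attributes. For a single attribute it is called the *parsimony score*.

Taking $T$ to be a star gives the cluster cost
$$\mathrm{Mode}(U)=\min_y\sum_j HD(u^j,y).$$
The $k$-modes problem asks for a partition into at most $k$ clusters of least total cost.

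A *binary tree* is a rooted tree whose internal nodes have two children. Subdividing an edge does not change $\ell_T$, so this covers unrooted trees with internal degree three. The *Steiner length* $\mathrm{St}(U)$ is the minimum of $\ell_T(U)$ over binary trees. Since edges may have length zero, it is also the length of a shortest connected network containing $U$. For two points, both $\mathrm{Mode}$ and $\mathrm{St}$ equal $HD$.

**Definition 1.** Let $\mathcal D\subseteq\Sigma^n$ and $\Phi\in\{\mathrm{Mode},\mathrm{St}\}$. A map $f:\mathcal D\to\{0,1\}^d$ has *$\Phi$-distortion* at most $D$ if, for some $\lambda>0$,
$$\lambda\,\Phi(U)\le\Phi(f(U))\le D\lambda\,\Phi(U)\qquad\text{for all }U\subseteq\mathcal D.$$
Its *distance distortion* is defined in the same way, using only pairs.

### 3.3 Fitch's algorithm [15]

Let $\chi$ label the leaves of a binary tree with symbols. A leaf $v$ has the set $F_v=\{\chi(v)\}$ and the score $P_v=0$. If $v$ has children $1$ and $2$, then
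$$(F_v,P_v)=\begin{cases}(F_1\cup F_2,\ P_1+P_2+1)&\text{if }F_1\cap F_2=\emptyset,\\ (F_1\cap F_2,\ P_1+P_2)&\text{otherwise.}\end{cases}$$
The score at the root equals $\ell_T(\chi)$.

When the symbols are $\pm1$, we write the sets $\{1\}$, $\{1,-1\}$, $\{-1\}$ as $1,0,-1$. The rule for combining sets then becomes
$$a\oplus b=\operatorname{sign}(a+b),$$
and the score increases exactly when $ab=-1$.

## 4 Cabin on clusters and trees – analysis

We begin with a single attribute. Throughout, $x$ is uniform on $\{\pm1\}^\Sigma$, and $x\circ\chi$ is the labelling in which each symbol $a$ is replaced by $x_a$. Exchanging the two states does not affect costs, so $\ell_T(x\circ\chi)$ and $\ell_T(\psi\circ\chi)$ have the same distribution.

### 4.1 One attribute on a star

**Lemma 1.** *If $T$ is a star, then $\mathbb E\,\ell_T(x\circ\chi)\ge\frac38\,\ell_T(\chi)$.*

*Proof.* Suppose symbol $a$ occurs $m_a$ times, and let $m=\sum_a m_a$ and $m^*=\max_a m_a$. Then
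$$\ell_T(\chi)=m-m^*,\qquad \ell_T(x\circ\chi)=\tfrac12\Big(m-\Big|\sum_a m_ax_a\Big|\Big).$$
Let $S_k$ be a sum of $k$ independent signs. We have $\mathbb E|S_{k+1}|-\mathbb E|S_k|=\Pr[S_k=0]$, which is $0$ for odd $k$ and at most $1/2$ for even $k\ge2$. Hence $\mathbb E|S_k|\le(k+3)/4$ for all $k\ge1$.

Write $\sum_a m_ax_a=\sum_{t=1}^{m^*}\sum_{a:\,m_a\ge t}x_a$. The triangle inequality gives $\mathbb E|\sum_a m_ax_a|\le(m+3m^*)/4$, and the lemma follows. ∎

### 4.2 One attribute on a binary tree

A direct induction meets the following difficulty. The binary Fitch state at $v$ depends on symbols that have already been dropped from $F_v$. These symbols may reappear elsewhere, so two children with disjoint sets can have correlated states.

We will replace the true state by a randomised one that depends only on the symbols in $F_v$. The replacement has a price, which we can afford as long as all conditional distributions of the state stay in the following region.

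**Definition 2.** A *law* $(p,z,q)$ gives the probabilities of $1,0,-1$, in that order. It is *admissible* if
$$(3p-1)(6q+1)\le2\quad\text{and}\quad(3q-1)(6p+1)\le2.$$

The laws $(1,0,0)$, $(0,0,1)$ and $(\frac12,0,\frac12)$ are admissible. We write $X=3p-1$ and $Y=6q+1$, with subscripts where needed. The first condition has the equivalent forms
$$XY\le2\iff z\ge3q(2p-1)\iff q(6p-2)\le1-p.\tag{1}$$
It holds if $p\le1/2$. It also holds if $z\ge1/6$, because then $2X+Y=5-6z\le4$. By symmetry, the next two proofs only need to verify (1).

**Lemma 2.** *If $\tau_1,\tau_2$ are independent and have admissible laws, then $\tau_1\oplus\tau_2$ has an admissible law.*

*Proof.* Let $\tau_i$ have law $(p_i,z_i,q_i)$, and let $\tau_1\oplus\tau_2$ have law $(p,z,q)$.

*Case 1: $z_i\le\frac14+2q_i$ for some $i$, say $i=1$.* Put $y=Y_1\ge1$, and consider the affine function $\Gamma=Xy/2+Y/y$ on laws. By the AM–GM inequality, $\Gamma\le2$ implies $XY\le2$. It therefore suffices to check $\Gamma\le2$ conditionally on each value of $\tau_2$.

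- If $\tau_2=0$, the law is $(p_1,z_1,q_1)$, and $\Gamma=X_1Y_1/2+1\le2$.
- If $\tau_2=1$, the law is $(1-q_1,q_1,0)$, and
$$\Gamma=\frac{(5-y)y}4+\frac1y=2-\frac{(y-1)(y-2)^2}{4y}\le2.$$
- If $\tau_2=-1$, the law is $(0,p_1,1-p_1)$. The case assumption gives $7-6p_1\le3y-\frac12$, so $\Gamma\le3-\frac y2-\frac1{2y}\le2$.

*Case 2: $z_i=\frac14+t_i$ with $t_i>2q_i$ for both $i$.* We may assume $z<1/6$. From
$$z=z_1z_2+q_1p_2+q_2p_1,\qquad q=q_1q_2+q_1z_2+q_2z_1$$
we obtain, with $g=\sqrt{t_1t_2}$,
$$z-3q=z_1z_2-4q_1t_2-4q_2t_1-5q_1q_2\ \ge\ z_1z_2-\tfrac{21}4g^2.$$
Now $(\frac14+g)^2\le z_1z_2\le z<\frac16$, so $g<\frac16$ and $\frac14+g\ge\frac52g$. Thus $z_1z_2\ge\frac{25}4g^2$. It follows that $z\ge3q$, which implies (1). ∎

The next two lemmas use the concave function
$$M(a,b)=\tfrac13\min\{a+2b,\ 2a+b\}.$$

**Lemma 3.** *Let $(p_1,z_1,q_1)$ and $(p_2,z_2,q_2)$ be admissible. Every law with $p\le M(p_1,p_2)$ and $q\le M(q_1,q_2)$ is admissible.*

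*Proof.* We may assume $p_1\ge p_2$ and $p>1/2$. Then $\frac12<X_1\le2$, and
$$0<3X\le X_1+2X_2,\qquad 3Y\le2Y_1+Y_2\le4/X_1+Y_2.$$
If $X_2\ge\frac12$, then $t=X_1/X_2$ lies in $[1,4]$, so
$$9XY\le(X_1+2X_2)\Big(\frac4{X_1}+\frac2{X_2}\Big)=8+2t+\frac8t\le18.$$
If $X_2<\frac12$, then $q_2\le1-p_2$ gives $Y_2\le5-2X_2$, so $9XY\le(X_1+2X_2)(4/X_1+5-2X_2)$. For $X_2\le\frac12$ this product increases with $X_2$, since its first factor is at most $3$ and its second is at least $6$. At $X_2=\frac12$ it equals the product already bounded by $18$. ∎

The following lemma will pay for the replacement.

**Lemma 4.** *Let $\tau_1,\tau_2$ be independent, with admissible laws $(p_i,z_i,q_i)$ and positive means. Put $\sigma=\tau_1\oplus\tau_2$ and*
$$R=\mathbb E[\tau_1\tau_2]-\Pr[\sigma=0],\qquad L=3\Pr[\sigma=1]-2.$$
*If $R>0$, then $R\le M(p_1,p_2)\,L$.*

*Proof.* Let $w_i=1-p_i$, and assume $w_1\ge w_2$. Substituting $z_i=w_i-q_i$ gives
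$$R=1-w_1-w_2-q_1(3p_2-1)-q_2(3p_1-1),$$
$$L=1-3w_1w_2-3q_1p_2-3q_2p_1.$$
By (1),
$$q_i\le\frac{w_i}{4-6w_i}\qquad\text{whenever }w_i<\tfrac23.\tag{2}$$

*Case 1: $w_1\le\frac13$.* Put $u=2w_1+w_2\le1$, so that $M:=M(p_1,p_2)=1-u/3$. Put $e_i=w_i/2-q_i$. By (2), $e_i\ge w_i(1-3w_i)/(4-6w_i)\ge0$. Expanding, and then using $6w_1-3w_2\ge3w_1$, we get
$$\begin{aligned}ML-R&=\tfrac16(w_1-w_2)(6w_1-3w_2-1)+e_1(1-up_2)+e_2(1-up_1)\\&\ge(1-3w_1)\Big(\frac{w_1(1-u)}{4-6w_1}-\frac{w_1-w_2}6\Big)\\&=\frac{(1-3w_1)^2(w_1+2w_2)}{6(2-3w_1)}\ \ge\ 0.\end{aligned}$$

*Case 2: $w_1>\frac13$.* We prove $R\le p_1L$. This suffices, because it forces $L>0$ and because $p_1\le M(p_1,p_2)$. Put $\alpha=3w_1-1>0$ and $\beta=1-3w_2$. Then
$$R=p_1\beta+(1-\alpha)z_2-(1+\beta)q_1,\tag{3}$$
$$p_1L-R=Az_2-Bq_1,\quad\text{where }A=1-3w_1p_1\ge\tfrac14,\quad B=1-3w_1p_2\le A.$$
Suppose for a contradiction that $Az_2<Bq_1$. Then $B>0$ and $q_1>z_2$.

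If $\beta<-1$, then $q_i<p_i<\frac13$ for both $i$. This gives $q_1<\frac13<z_2$, a contradiction. If $-1\le\beta\le0$, then (3) and $1-\alpha\le1+\beta$ give $R\le(1+\beta)(z_2-q_1)\le0$, again a contradiction.

So $\beta>0$. We have
$$3A=1-\alpha+\alpha^2\ge1-\alpha,\qquad 0<3B=1-2\alpha-\beta-\alpha\beta\le(1-2\alpha)(1-\beta).$$
In particular $\alpha<\frac12$ and $\beta<1$, and
$$q_1>\frac{1-\alpha}{(1-2\alpha)(1-\beta)}\,z_2.\tag{4}$$
In the new variables, (2) reads
$$q_1\le\frac{1+\alpha}{6(1-\alpha)},\qquad z_2\ge\frac{(1-\beta)(1+2\beta)}{6(1+\beta)}\ge\frac{1-\beta}6.$$
Substituting these bounds in (4) yields
$$\frac{1+2\beta}{1+\beta}<\frac{(1+\alpha)(1-2\alpha)}{(1-\alpha)^2}\le\frac{1+2\alpha}{1+\alpha},$$
where the last step amounts to $1-3\alpha^2-2\alpha^3\le1-3\alpha^2+2\alpha^3$. Hence $\beta<\alpha$.

Finally, (4) and $(1-\alpha)/(1-2\alpha)\ge1+\alpha$ give
$$(1+\beta)q_1-(1-\alpha)z_2\ \ge\ \frac{2(\alpha+\beta)}{1-\beta}\,z_2\ \ge\ \frac{\alpha+\beta}3\ >\ \frac{2\beta}3\ >\ p_1\beta.$$
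By (3) this means $R<0$, the desired contradiction. ∎

We can now prove the main inequality.

**Theorem 1.** *For every binary tree $T$ and every labelling $\chi$ of its leaves,*
$$\mathbb E\,\ell_T(x\circ\chi)\ \ge\ \tfrac13\,\ell_T(\chi).$$

*Proof.* For $F\subseteq\Sigma$, a *signal on $F$* is a random variable $\tau\in\{1,0,-1\}$, generated from $x$ and auxiliary randomness, with three properties:

- (S1) Its law given $x$ depends only on the restriction $x_F$.
- (S2) The law of $\tau$ given $-x$ is the law of $-\tau$ given $x$. In particular, $\mathbb E\tau=0$.
- (S3) For every $G\subseteq\Sigma$, its law given any value of $x_G$ is admissible.

Let $F_v,P_v$ be the Fitch sets and scores of $\chi$. For $g=\pm1$, let $C_v(x,g)$ be the least number of changes for $x\circ\chi$ on the subtree at $v$, together with one extra edge from $v$ to a node in state $g$.

We construct by induction a signal $\tau_v$ on $F_v$ and a real function $K_v(x)$ such that
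$$C_v(x,g)\ge K_v(x)+\Pr[\tau_v=-g\mid x]\quad\text{for all }x,g,\tag{5}$$
$$3\,\mathbb EK_v\ge P_v+\Pr[\tau_v=0].\tag{6}$$
This proves the theorem, since at the root $\ell_T(x\circ\chi)=\min_gC_v(x,g)\ge K_v(x)$.

At a leaf, take $\tau_v=x_{\chi(v)}$ and $K_v=0$. Now let $v$ have children $1$ and $2$. Generate $\tau_1,\tau_2$ independently given $x$, and put
$$\sigma=\tau_1\oplus\tau_2,\qquad K'=K_1+K_2+\Pr[\tau_1\tau_2=-1\mid x].$$
Checking the possible values of $\tau_1,\tau_2$ gives two identities, in which $[\cdot]$ denotes an indicator:
$$\min_{h=\pm1}\big([h\ne g]+[\tau_1=-h]+[\tau_2=-h]\big)=[\tau_1\tau_2=-1]+[\sigma=-g],$$
$$3[\tau_1\tau_2=-1]+[\tau_1=0]+[\tau_2=0]=1+[\sigma=0]-\tau_1\tau_2.$$
We have $C_v(x,g)=\min_h([h\ne g]+C_1(x,h)+C_2(x,h))$, and a minimum of expectations is at least the expectation of the minimum. The induction hypothesis and the two identities therefore give
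$$C_v(x,g)\ge K'(x)+\Pr[\sigma=-g\mid x],\tag{7}$$
$$3\,\mathbb EK'\ge P_1+P_2+1+\Pr[\sigma=0]-\mathbb E[\tau_1\tau_2].\tag{8}$$

*Suppose $F_1\cap F_2=\emptyset$.* Take $\tau_v=\sigma$ and $K_v=K'$. Properties (S1) and (S2) are inherited. The signals $\tau_1,\tau_2$ are independent given any $x_G$, so Lemma 2 gives (S3). Also $\mathbb E[\tau_1\tau_2]=0$, so (7) and (8) are exactly (5) and (6).

*Suppose $F=F_1\cap F_2\ne\emptyset$.* Given $x_F$, the signals $\tau_1,\tau_2$ are independent and have admissible laws. We define the following functions of $x_F$. First,
$$R=\mathbb E[\tau_1\tau_2\mid x_F]-\Pr[\sigma=0\mid x_F].$$
Where $R>0$, the two conditional means have a common sign $\theta$. Elsewhere put $\theta=1$. Let $L=3\Pr[\sigma=\theta\mid x_F]-2$.

Where $R>0$, Lemma 4 applied to $\theta\tau_1,\theta\tau_2$ shows that $L>0$, and we put $\rho=R/L$. Elsewhere put $\rho=0$. In both cases,
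$$\rho L\ge R,\qquad 0\le\rho\le M\big(\Pr[\tau_1=\theta\mid x_F],\ \Pr[\tau_2=\theta\mid x_F]\big).\tag{9}$$
Given $x$, let $\tau_v$ equal $\theta$ with probability $\rho$, and $0$ otherwise. Set
$$K_v=K'-\rho\Pr[\sigma\ne\theta\mid x].$$

Inequality (5) follows from (7) and
$$\Pr[\sigma=-g\mid x]\ \ge\ \Pr[\tau_v=-g\mid x]-\rho\Pr[\sigma\ne\theta\mid x].$$
Indeed, the right side equals $\rho\Pr[\sigma=\theta\mid x]$ if $-g=\theta$, and is non-positive otherwise.

Inequality (6) follows from (8), (9) and $P_v=P_1+P_2$:
$$3\,\mathbb EK_v\ \ge\ P_v+\mathbb E\big[1-R-\rho(1-L)\big]\ \ge\ P_v+\mathbb E[1-\rho].$$

It remains to check that $\tau_v$ is a signal on $F$. Property (S1) is immediate. Negating $x$ preserves $R$ and $\rho$, and negates $\theta$ wherever $\rho>0$, so (S2) holds. For (S3), by (S1) we may assume $G\subseteq F$. Averaging (9) and using the concavity of $M$ gives, for $h=\pm1$,
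$$\Pr[\tau_v=h\mid x_G]\le M\big(\Pr[\tau_1=h\mid x_G],\ \Pr[\tau_2=h\mid x_G]\big).$$
Lemma 3 now gives (S3). ∎

### 4.3 A low-dimensional sketch

Put $\gamma_T=1/2$ if $T$ has two leaves. For more leaves, put $\gamma_T=3/8$ if $T$ is a star and $\gamma_T=1/3$ if $T$ is binary.

**Lemma 5.** *Let $U$ be a list of at most $b$ vectors of density at most $s$, and let $T$ be a star or a binary tree. A $d$-bit Cabin sketch always satisfies $\ell_T(\mathrm{Cabin}(U))\le\ell_T(U)$, and*
$$\gamma_T\Big(1-\frac{bs}d\Big)\ell_T(U)\ \le\ \mathbb E\,\ell_T(\mathrm{Cabin}(U))\ \le\ \tfrac12\,\ell_T(U).$$

*Proof.* On all of $\Sigma^n$, Cabin never increases a distance, and in expectation it at least halves it. Applying Cabin to an optimal placement gives both upper bounds.

At most $bs$ attributes are non-zero somewhere in $U$. With probability at least $1-bs/d$, and independently of $\psi$, a given one of them shares its value of $\pi$ with none of the others. The corresponding sketch coordinate is then exactly that attribute recoded by $\psi$. Apply Lemma 1 or Theorem 1 to it, and sum over the attributes. For two leaves, use instead that $\psi$ separates two distinct symbols with probability $1/2$. ∎

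There are too many clusters and trees for a direct union bound in logarithmic dimension. The next lemma reduces them to pieces of bounded size.

**Lemma 6.** *Let $0<\eta\le\frac14$, $j=\lceil2/\eta\rceil$ and $b=2^j+1$. For every star or binary tree $T$ there is a non-negative combination $\Lambda(U)=\sum_i\lambda_i\ell_{T_i}(U_i)$, depending only on $T$ and $\eta$, such that*
$$(1-\eta)\,\ell_T(U)\le\Lambda(U)\le\ell_T(U)$$
*for every list $U$ in every Hamming space. Each $T_i$ is of the same kind as $T$ and has at most $b$ leaves. Each $U_i$ consists of the entries of $U$ at prescribed positions, possibly repeated.*

*Proof.* *Stars.* Let $U$ have length $m$, and let $U'$ consist of $b$ independent uniform samples from $U$. Take $\Lambda(U)=\frac mb\,\mathbb E\,\mathrm{Mode}(U')$. Reusing the centre of $U$ gives the upper bound.

For the lower bound, fix an attribute, with symbol frequencies $\mu$ in $U$ and $\hat\mu$ in $U'$. Let $q=1-\max_a\mu_a$. Since $\mathbb E\|\hat\mu-\mu\|_2\le1/\sqrt b$, for $q\ge\frac14$ we have
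$$\mathbb E[1-\max_a\hat\mu_a]\ge q\,(1-4/\sqrt b).$$
For $q<\frac14$, let $\hat q$ be the fraction of samples that differ from the mode of $U$. Then
$$1-\max_a\hat\mu_a\ \ge\ \hat q-\max\{2\hat q-1,0\}\ \ge\ \hat q-2(\hat q-q)^2,$$
and the right side has expectation at least $q(1-2/b)$. Both bounds suffice, because $2/b\le4/\sqrt b\le\eta$.

*Binary trees.* From each internal node $v$, step to the right child and then follow left children down to a leaf $l(v)$. These paths are pairwise edge-disjoint.

Fix $i\in\{0,\dots,j-1\}$. For every non-root internal node $v$ whose depth is $i$ modulo $j$, subdivide the edge above $v$ and pin the new node at the point of leaf $l(v)$. Cutting at the pinned nodes gives binary trees with at most $2^j+1$ leaves. Let $\Lambda_i(U)$ be the sum of their costs.

Gluing placements together shows that $\Lambda_i(U)\ge\ell_T(U)$. Conversely, in an optimal placement of $T$, inserting the pinned node above $v$ adds at most twice the length of the path from $v$ to $l(v)$. By edge-disjointness, the average of $\Lambda_i(U)$ over $i$ is at most $(1+2/j)\ell_T(U)$. Take $\Lambda$ to be this average divided by $1+\eta$. ∎

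**Theorem 2.** *Let $0<\epsilon<\frac14$, and let $\mathcal D\subseteq\Sigma^n$ consist of $N\ge2$ vectors of density at most $s$. For suitable $r=2^{O(1/\epsilon)}\log N$ and $d=2^{O(1/\epsilon)}s$, let $f$ concatenate $r$ independent $d$-bit Cabin sketches. With probability at least $1-1/N$,*
$$(\gamma_T-\epsilon)\,\ell_T(U)\ \le\ \tfrac1r\,\ell_T(f(U))\ \le\ (\tfrac12+\epsilon)\,\ell_T(U)$$
*holds simultaneously for all lists $U$ from $\mathcal D$ and all stars and binary trees $T$. In particular, $f$ has distance distortion at most $1+O(\epsilon)$, Mode-distortion at most $\frac43+O(\epsilon)$, and St-distortion at most $\frac32+O(\epsilon)$.*

*Proof.* Take $\eta=\epsilon/3$, $b$ as in Lemma 6, and $d=\lceil bs/\eta\rceil$. Fix a list $U$ of length at most $b$ and a tree $T$. The cost $\ell_T(f(U))$ is a sum of $r$ independent terms in $[0,\ell_T(U)]$. By Lemma 5 and Hoeffding's inequality,
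$$(\gamma_T-2\eta)\,\ell_T(U)\le\tfrac1r\,\ell_T(f(U))\le(\tfrac12+\eta)\,\ell_T(U)$$
fails with probability at most $2e^{-2\eta^2r}$. There are at most $b(2bN)^b$ such pairs $(U,T)$. So for $r=O(\eta^{-2}b\log(bN))$, all these inequalities hold with probability at least $1-1/N$.

For a longer list, apply them to each term of $\Lambda$, and use Lemma 6 for both $U$ and $f(U)$. The two constants become $(\gamma_T-2\eta)(1-\eta)\ge\gamma_T-\epsilon$ and $(\frac12+\eta)/(1-\eta)\le\frac12+\epsilon$. ∎

It follows that an optimal $k$-modes partition of the sketches is $(\frac43+O(\epsilon))$-optimal for $\mathcal D$, for every $k$. Likewise, an optimal binary tree for the sketches is $(\frac32+O(\epsilon))$-optimal for $\mathcal D$. Here and below, a partition or tree is evaluated on $\mathcal D$ with its centres or internal nodes placed optimally in $\Sigma^n$.

## 5 Lower bounds and hard datasets

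Binary spaces offer shortcuts that categorical spaces lack. The first is the familiar identity
$$\mathrm{Mode}(u,v,w)=\tfrac12\big(HD(u,v)+HD(v,w)+HD(u,w)\big)\tag{10}$$
for binary vectors, which holds coordinate by coordinate.

The second is the next lemma. We state it for a *weighted cube*, meaning $\{0,1\}^d$ with a positive length assigned to each coordinate. Write $H_m=1+\frac12+\dots+\frac1m$.

**Lemma 7.** *Any $m\ge2$ points of a weighted cube with mean pairwise distance $\Delta$ have Steiner length at most $(2m+H_m)\Delta/3$.*

*Proof.* Order the points uniformly at random. Use the binary tree that joins the first two and then attaches the others one at a time.

Fix a coordinate, with values $y_1,\dots,y_m$ written as signs, and let $\delta=\Pr[y_1\ne y_2]$. Put $\sigma_0=0$, $\sigma_t=\sigma_{t-1}\oplus y_t$ and $a_t=\Pr[\sigma_t=0]$. By Fitch's algorithm, the expected score of this coordinate is $S=\sum_{t=1}^ma_t$.

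For $t\ge2$, we have $\sigma_t=0$ exactly when $y_{t-1}\ne y_t$ and $\sigma_{t-2}\ne-y_{t-1}$. So $a_1=0$ and $a_t\le\delta$. Exchanging positions $t-1$ and $t$ shows that
$$a_t=\tfrac12\delta+\tfrac12\Pr[y_{t-1}\ne y_t,\ \sigma_{t-2}=0].$$
Given the first $t-2$ points, the next two differ in this coordinate with probability at most $\frac12\big(1+\frac1{m-t+1}\big)$. Hence, for $t\ge3$,
$$a_t\le\frac\delta2+\frac{a_{t-2}}4+\frac\delta{4(m-t+1)}.$$
Summing gives $S\le m\delta/2+S/4+\delta H_m/4$, that is, $S\le(2m+H_m)\delta/3$. The weighted sum of $\delta$ over the coordinates is $\Delta$, so some order achieves the stated bound. ∎

### 5.1 Distortion of costs

**Theorem 3.** *Let $c\ge2$, and let $\mathcal D$ consist of the $c+1$ constant vectors in $\Sigma^n$. For every $d$, every map $f:\mathcal D\to\{0,1\}^d$ has Mode-distortion at least $4/3$ and St-distortion at least*
$$\frac{3c}{2c+2+H_{c+1}}=\frac32-O\Big(\frac{\log c}c\Big).$$

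*Proof.* Let $\lambda$ and $D$ be as in Definition 1. For either cost, the condition on pairs shows that all distances in $f(\mathcal D)$ are at most $D\lambda n$.

Three points of $\mathcal D$ have cluster cost $2n$. So (10) gives $2\lambda n\le\frac32D\lambda n$.

The whole of $\mathcal D$ has Steiner length $cn$. So Lemma 7 gives $c\lambda n\le\frac13(2c+2+H_{c+1})D\lambda n$. ∎

Theorems 2 and 3 match. They also show that the constants $3/8$ in Lemma 1 and $1/3$ in Theorem 1 cannot be increased.

### 5.2 Quality of solutions

A distorted cost could still be minimised by a good solution. The following datasets rule this out for embeddings that preserve distances accurately.

**Theorem 4.** *For every $\epsilon>0$ and each statement below, there are a categorical dataset $\mathcal D$ and an $\eta>0$ such that the statement holds for every binary embedding $f$ of $\mathcal D$ with distance distortion at most $1+\eta$, in any dimension.*

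*(a) Every optimal $5$-modes partition of $f(\mathcal D)$ costs at least $\frac43-\epsilon$ times the optimum on $\mathcal D$.*

*(b) Every binary tree $T$ that is optimal for $f(\mathcal D)$ satisfies $\ell_T(\mathcal D)\ge(\frac32-\epsilon)\,\mathrm{St}(\mathcal D)$.*

*Proof of (a).* Let $h$ be a large integer and let $\eta<1/(3h)$. The dataset has seven points in three groups. The first group is a triple that takes three distinct symbols on each of $4h$ attributes and agrees elsewhere. The other two groups are pairs at distance $3h+1$. Further attributes, constant within each group, keep different groups at distance at least $10h$.

Rescale the sketch distances so that they lie between $HD$ and $(1+\eta)HD$. By (10), the partition consisting of the triple and four singletons has sketch cost at most $6h(1+\eta)<6h+2$.

Any other partition into at most five clusters either joins two groups or has two clusters that are not singletons. A cluster costs at least its diameter, so such a partition has sketch cost at least $6h+2$.

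The sketches therefore select the triple, whose true cost is $8h$. Selecting the two pairs costs only $6h+2$. The ratio tends to $4/3$ as $h$ grows. ∎

*Proof of (b).* Let $A=3h$ and $B=2h+1$. For $1\le i,j\le m$, the point in *row* $i$ and *column* $j$ has symbol $i$ in its first $A$ attributes. Of the next $B(m-1)$ attributes, the first $B(j-1)$ equal $1$ and the rest equal $0$. Thus
$$HD\big((i,j),(i',j')\big)=A\,[i\ne i']+B\,|j-j'|.$$
Joining each row by a path, and then joining the rows, gives
$$\mathrm{St}(\mathcal D)\le Bm^2+Am.\tag{11}$$

Each non-constant coordinate of an embedding splits $\mathcal D$ into two parts. After rescaling and merging coordinates with the same split, the embedding is described by a non-negative weight on each split. All distances and all costs $\ell_T$ are linear in these weights. We first treat real weights that reproduce $HD$ exactly.

*The form of the splits.* Suppose $HD(u,y)+HD(y,v)=HD(u,v)$. Then no split of positive weight separates $y$ from both $u$ and $v$. Consequently, each side of such a split is the product of a set of rows and an interval of columns.

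Two complementary non-empty products must divide only the rows or only the columns. A column split thus separates the columns up to some $j$ from the rest. It is the only split of positive weight that separates $(1,j)$ from $(1,j+1)$, so its weight is $B$.

*An optimal tree rarely changes column.* Take an optimal tree $T$ with an optimal placement in this weighted cube. Let $t$ be the number of edges whose ends differ in some column split. Deleting these edges saves length at least $Bt$. It leaves $t+1$ components, each containing data points from at most one column.

Choose one data point from each component that has any. Within each column, connect the chosen points using Lemma 7; their pairwise distances equal $A$. Then connect the columns along row $1$. The data points are connected again, so optimality gives
$$Bt\le\tfrac A3\big(2(t+1)+mH_m\big)+B(m-1).$$
Since $B-2A/3=1$, this says that $t+1\le m(B+hH_m)$.

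*Its true cost.* The data points within a component lie in different rows. If there are $a$ of them, each of the first $A$ attributes must change at least $a-1$ times inside that component. Hence
$$\ell_T(\mathcal D)\ \ge\ A(m^2-t-1)\ \ge\ Am^2-Am(B+hH_m).$$
The ratio of this bound to (11) tends to $3h/(2h+1)$ as $m\to\infty$. Fix $h$, and then $m$, so that it exceeds $\frac32-\epsilon$.

*Inexact embeddings.* Suppose that no $\eta>0$ works for this dataset. Then there are embeddings with distance distortion tending to $1$, each with an optimal tree violating (b). Their rescaled weight vectors are bounded, and there are finitely many splits and trees. Along a subsequence, the weights converge and the tree is constant. The limiting weights reproduce $HD$ exactly, and by linearity the tree is optimal for them. This contradicts the exact case. ∎

By the remark after Theorem 2, neither constant in Theorem 4 can be increased.

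## 6 Conclusion

A binary sketch can preserve the distances of categorical data to any desired accuracy. In the worst case it must still lose a factor $4/3$ on cluster costs and a factor approaching $3/2$ on Steiner lengths. Independent copies of Cabin come arbitrarily close to both limits, so no other binary embedding improves on these constants.

Three questions remain. Our dimension bound is exponential in $1/\epsilon$ because of the tree decomposition, and we do not know whether a polynomial dependence suffices. The exact Steiner distortion as a function of $c$ is also open. Finally, sketches over a slightly larger alphabet escape our lower bounds, and it would be useful to know how quickly the two constants approach $1$ as that alphabet grows.
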